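\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}

\title{On the Schur-Convexity of Fair Capacity in the\\
Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness criterion selects one point of the capacity region, and
the sum rate at that point is the fair capacity. We ask for which
criteria the fair capacity of the scalar Gaussian broadcast channel
(BC) is Schur-convex in the noise powers. For $\alpha$-fairness with
$\alpha>0$ and three or more users, this holds if and only if
$\alpha\geq2$. With two users it holds for every $\alpha$. Hence the
conjecture of Shum and Sung on proportional fairness ($\alpha=1$) is
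true for two users and false for any larger number. For
$1\leq\alpha<2$, less than 3.5~dB of extra power always makes up for
the failure, whatever the number of users. For $0<\alpha<1$ and three
or more users, no constant factor does. We also characterize the
smooth, strictly concave utilities, with marginal utility falling
from infinity to zero, whose fair capacity is Schur-convex for every
number of users.
\end{abstract}

\section{Introduction}

A transmitter that serves several receivers has to decide how much
of its power to spend on the weak ones. At one extreme it maximizes
the sum rate, and in a Gaussian BC it then serves only the best
receiver. At the other extreme it gives everybody the same rate, and
the resulting sum rate is the {\em symmetric capacity}.

The {\em $\alpha$-fair} allocations of Mo and Walrand~\cite{MW00}
join these extremes as $\alpha$ runs from zero to infinity. The value
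$\alpha=1$ gives Kelly's {\em proportional fairness}~\cite{Kelly97},
which maximizes the geometric mean of the rates. The value $\alpha=2$
maximizes their harmonic mean, and is known as {\em minimum potential
delay fairness}~\cite{MR02}.

Now keep the total noise power fixed, and make the receivers more
unequal in the sense of {\em majorization}. The maximal sum rate
cannot fall, because the best receiver does not get worse. Shum and
Sung proved that the symmetric capacity cannot fall
either~\cite[Theorem~26]{SS06}. Both extremes are thus Schur-convex
in the noise vector. On numerical evidence, they conjectured the same
for proportional fairness~\cite[Conjecture~33]{SS06}.

In this paper we ask which fairness criteria have this property. It
turns out that the two extremes are misleading. With three or more
users, Schur-convexity fails on the whole interval $0<\alpha<2$, and
it returns exactly at $\alpha=2$. Proportional fairness marks a
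second threshold. It is the smallest positive $\alpha$ at which a
constant factor in power compensates for the failure, and also the
smallest at which improving a receiver never lowers the sum rate.

The optimality equations for fair allocation in the Gaussian BC are
given in~\cite{SS06}, and the $\alpha$-fair case is solved
algorithmically by Xu and Cumanan~\cite{XC17}. We write these
equations in terms of the marginal utilities of Tse~\cite{Tse97}.
Jorswieck and Boche use majorization to compare user distributions in
fading cellular systems~\cite{JB07}. For wired networks, Tang, Wang
and Low differentiate the optimality conditions and find that extra
link capacity can lower the fair throughput~\cite{TWL06}. Our method
also starts from such a sensitivity analysis. Its main ingredient is
that, in the BC, the adjoint equations are solved by the survival
probabilities of a random walk, which fixes their signs. We know of
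no earlier proof or disproof of the conjecture.

Section~\ref{sec:definitions} sets up the model, and
Section~\ref{sec:results} gives an overview of the results. The
gradient of the fair capacity is computed in
Section~\ref{sec:sensitivity}. It is applied to $\alpha$-fairness in
Section~\ref{sec:alpha} and to general utilities in
Section~\ref{sec:general}. Two proofs are deferred to the appendix.

\section{Fair Capacity and Majorization}
\label{sec:definitions}

There are $K\geq2$ users. User $i$ receives $X+Z_i$, where $X$ has
power at most $P>0$ and $Z_i$ is Gaussian with variance $N_i>0$. The
noise vector $\vec{N}$ is {\em sorted} if $N_1\leq\ldots\leq N_K$. We
put $N_0=0$ and $N_{K+1}=\infty$, and write $t^+=\max\{t,0\}$.
Logarithms are natural, and the rate of a user is
$\log(1+\mathrm{SINR})$. Dropping the usual factor $1/2$ is a change
of unit, which does not affect $\alpha$-fairness.

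Let $\vec{N}$ be sorted, and let $x_i$ be the total power of users
$1,\ldots,i$, with $x_0=0$. Superposition coding gives
\begin{equation}
 r_i=\log\frac{N_i+x_i}{N_i+x_{i-1}},
 \qquad\text{that is,}\qquad
 N_i+x_i=\sum_{j=1}^i (N_j-N_{j-1})e^{r_j+\cdots+r_i}.
 \label{eq:rates}
\end{equation}
The power $x_K$ needed for a rate vector $\vec{r}$ is therefore
\begin{equation}
 F(\vec{N},\vec{r})
 :=\sum_{i=1}^K (N_i-N_{i-1})e^{r_i+\cdots+r_K}-N_K
 =\sum_{i=1}^K N_i(e^{r_i}-1)e^{r_{i+1}+\cdots+r_K}.
 \label{eq:F}
\end{equation}
This function is convex in $\vec{r}$. The capacity region is the set
of $\vec{r}\in\mathbb{R}_+^K$ with
$F(\vec{N},\vec{r})\leq P$~\cite{Bergmans74}.

Throughout the paper, a {\em utility} is a twice continuously
differentiable function $U$ on $(0,\infty)$ such that
\[
 U'>0,\qquad U''<0,\qquad U'(0+)=\infty,\qquad U'(\infty)=0.
\]
We set $U(0)=U(0+)$, which may be $-\infty$. The {\em fair
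allocation} is the unique maximizer of $\sum_i U(r_i)$ in the
capacity region. Its sum rate is the {\em fair capacity}
$C_U(\vec{N},P)$. An unsorted noise vector is handled by relabeling
the users. The {\em risk tolerance} of $U$ is
\[
 T(r):=-U'(r)/U''(r).
\]
For $0<\alpha<\infty$, $\alpha$-fairness is the case
$U'(r)=r^{-\alpha}$. Then $T(r)=r/\alpha$, and we write $C_\alpha$
for the fair capacity.

For sorted vectors $\vec{N}$ and $\vec{N}'$, let
\[
 D_k:=\sum_{i=1}^k (N_i-N_i').
\]
We write $\vec{N}\preceq\vec{N}'$, and say that $\vec{N}'$ {\em
majorizes} $\vec{N}$, if $D_k\geq0$ for all $k$ and $D_K=0$. Other
vectors are compared after sorting. The fair capacity is {\em
Schur-convex} if $\vec{N}\preceq\vec{N}'$ implies
$C_U(\vec{N},P)\leq C_U(\vec{N}',P)$. It is {\em monotone} if it is
nonincreasing in each noise power. Since
$C_U(c\vec{N},cP)=C_U(\vec{N},P)$, each property holds for one value
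of $P$ if and only if it holds for all.

The next lemma collects the facts that we need about the optimum.
Its first part restates~\cite[Theorem~29]{SS06}. A proof is in the
appendix.

\begin{lemma}
Let $\vec{r}$ be the fair allocation for a sorted $\vec{N}$, and let
$\mu_i=U'(r_i)$.
\begin{enumerate}
\item We have $x_K=P$, and there are positive numbers
$u_0,\ldots,u_K$ such that
\begin{equation}
 u_{i-1}=e^{r_i}u_i,\qquad
 \mu_i=u_{i-1}(N_i+x_{i-1})=u_i(N_i+x_i)
 \label{eq:opt}
\end{equation}
for $i=1,\ldots,K$. They satisfy
\begin{equation}
 \sum_{i=1}^K N_i(u_{i-1}-u_i)=u_KP.
 \label{eq:budget}
\end{equation}
\item We have $r_1\geq\ldots\geq r_K>0$, with $r_i=r_{i+1}$ exactly
when $N_i=N_{i+1}$. Conversely, every positive nonincreasing vector
is the fair allocation for some sorted $\vec{N}$ and some $P$.
\item On the set of pairs $(\vec{N},P)$ with $\vec{N}$ sorted, the
quantities $r_i$, $x_i$ and $u_i$ are continuously differentiable,
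up to and including the points where noise powers coincide.
\end{enumerate}
\label{lemma:opt}
\end{lemma}

On this set we define
\[
 g_i:=-\frac{\partial C_U}{\partial N_i}.
\]
Where noise powers coincide, $g_i$ is the limit from strictly
increasing noise vectors. Thus $N_i=N_{i+1}$ does not imply
$g_i=g_{i+1}$. We use Schur's criterion in the following standard
form; see~\cite[Chapter~3]{MOA11}.

\begin{lemma}
If $g_1\geq\ldots\geq g_K$ at every sorted $\vec{N}$, then $C_U$ is
Schur-convex. If $g_i<g_{i+1}$ at a sorted $\vec{N}$ with
$N_{i-1}<N_i$ and $N_{i+1}<N_{i+2}$, then it is not.
\label{lemma:Schur}
\end{lemma}

\begin{proof}
The segment between two sorted vectors $\vec{N}\preceq\vec{N}'$
consists of sorted vectors. The derivative of $C_U$ along it is
\begin{equation}
 \sum_{i=1}^K g_i(N_i-N_i')=\sum_{k=1}^{K-1}D_k(g_k-g_{k+1}),
 \label{eq:Abel}
\end{equation}
which gives the first claim. For the second, replace $(N_i,N_{i+1})$
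by $(N_i-\epsilon,N_{i+1}+\epsilon)$. For small $\epsilon>0$ the new
vector is sorted and majorizes the old one, and $C_U$ changes by
$\epsilon(g_i-g_{i+1})+o(\epsilon)$.
\end{proof}

Similarly, $C_U$ is monotone if all $g_i$ are nonnegative at every
sorted $\vec{N}$, because sorting preserves the componentwise order.

\section{Fairness and Noise Dispersion}
\label{sec:results}

In one sense, dispersion of the noise always helps. The argument
of~\cite{SS06} for equal rates extends to any nonincreasing rate
vector.

\begin{proposition}
Let $\vec{N}\preceq\vec{N}'$ be sorted. For any utility, the fair
allocation for $(\vec{N},P)$ lies in the capacity region of
$(\vec{N}',P)$.
\end{proposition}

\begin{proof}
The fair rates are nonincreasing, and hence so are the coefficients
$v_i=(e^{r_i}-1)e^{r_{i+1}+\cdots+r_K}$ in~\eqref{eq:F}. Thus
$F(\vec{N},\vec{r})-F(\vec{N}',\vec{r})=\sum_{k<K}D_k(v_k-v_{k+1})\geq0$.
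\end{proof}

The transmitter could therefore keep its old rates, and the optimal
total utility cannot fall. The difficulty is that the fair point
moves, possibly to a place with a smaller sum rate.
Table~\ref{table:summary} shows when this happens under
$\alpha$-fairness.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $0<\alpha<1$ & $1\leq\alpha<2$ & $\alpha\geq2$ & Reference\\
\hline\hline
Schur-convex, $K=2$ & yes & yes & yes & Thm.~\ref{thm:two}\\
\hline
Schur-convex, $K\geq3$ & no & no & yes & Thm.~\ref{thm:threshold}\\
\hline
Extra power, $K\geq3$ & unbounded & $<3.5$~dB & none &
Thms.~\ref{thm:gap}, \ref{thm:unbounded}\\
\hline
Monotone, $K\geq2$ & no & yes & yes & Cor.~\ref{cor:monotone}\\
\hline
\end{tabular}
\end{center}
\caption{(Summary for $\alpha$-fair capacity) The third row gives the
increase in power with which every $\vec{N}'\succeq\vec{N}$ reaches
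the fair capacity of $\vec{N}$.}
\label{table:summary}
\end{table}

\section{Sensitivity of the Fair Capacity}
\label{sec:sensitivity}

In this section $U$ is any utility and $\vec{N}$ is sorted. We keep
the notation of Lemma~\ref{lemma:opt}, and put $T_i=T(r_i)$. The
gradient of $C_U$ will be expressed through three auxiliary
sequences.

\begin{lemma}
There are numbers $\xi_0,\ldots,\xi_K$, $\eta_0,\ldots,\eta_K$ and
$z_1,\ldots,z_K$, with $\xi_0=\xi_K=1$, such that
\begin{gather}
 z_i=\eta_{i-1}-\frac{\xi_{i-1}}{\mu_i}=\eta_i-\frac{\xi_i}{\mu_i}
 \qquad(1\leq i\leq K), \label{eq:z}\\
 \xi_i-\xi_{i-1}=\mu_iT_iz_i,\qquad \eta_i-\eta_{i-1}=T_iz_i
 \qquad(1\leq i\leq K), \label{eq:steps}\\
 z_{i+1}-z_i=\xi_i\Big(\frac1{\mu_i}-\frac1{\mu_{i+1}}\Big)
 \qquad(1\leq i<K). \label{eq:jump}
\end{gather}
Moreover, $0<\xi_i\leq1$ and $\eta_i>0$ for all $i$, the sequence
$z_i$ is nondecreasing, and $z_1\leq0\leq z_K$.
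\label{lemma:walk}
\end{lemma}

\begin{proof}
Let $w_i=1/(\mu_iT_i)>0$ and $d_i=1/\mu_i-1/\mu_{i+1}$. Since
$r_i\geq r_{i+1}$, we have $d_i\geq0$. Consider a random walk on
$\{0,\ldots,K\}$. From an interior state $i$ it moves to $i-1$, moves
to $i+1$, or is killed, with probabilities proportional to $w_i$,
$w_{i+1}$ and $d_i$. Let $\xi_i$ be the probability that the walk
started at $i$ reaches $0$ or $K$ alive. Then $0<\xi_i\leq1$ and
$\xi_0=\xi_K=1$. Conditioning on the first step gives
\[
 w_{i+1}(\xi_{i+1}-\xi_i)-w_i(\xi_i-\xi_{i-1})=d_i\xi_i.
\]
Put $z_i=w_i(\xi_i-\xi_{i-1})$. Then~\eqref{eq:jump} holds, so $z_i$
is nondecreasing. Also $z_1\leq0\leq z_K$, because $\xi_i\leq1$.

By~\eqref{eq:jump}, the expressions $z_i+\xi_i/\mu_i$ and
$z_{i+1}+\xi_i/\mu_{i+1}$ agree when both are defined. Let $\eta_i$
be either one that is defined. This gives~\eqref{eq:z}, and
\eqref{eq:steps} follows. Finally, let $m$ be the first index with
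$z_m\geq0$. By~\eqref{eq:steps}, the smallest of the $\eta_i$ is
$\eta_{m-1}=z_m+\xi_{m-1}/\mu_m$, which is positive.
\end{proof}

\begin{proposition}
Let $y_i=u_i\eta_i$. Then
\[
 g_i=y_{i-1}-y_i\quad(1\leq i\leq K),
 \qquad \frac{\partial C_U}{\partial P}=y_K.
\]
\label{prop:gradient}
\end{proposition}

\begin{proof}
Let a dot denote differentiation in a direction
$(\dot{\vec{N}},\dot P)$, and put
\[
 \phi_j=-\dot u_j/u_j,\qquad \psi_j=u_j\dot x_j,\qquad
 \omega_j=\xi_j\phi_j-\eta_j\psi_j.
\]
The first equation in~\eqref{eq:opt} gives
$\phi_i-\phi_{i-1}=\dot r_i$. Since
$\dot\mu_i=-\mu_i\dot r_i/T_i$, the other two give
\[
 \mu_i\phi_j-\psi_j=u_j\dot N_i+\mu_i\dot r_i/T_i
 \qquad\text{for } j=i-1,i.
\]
For these two values of $j$ we have $\xi_j=\mu_i(\eta_j-z_i)$
by~\eqref{eq:z}. Hence
\[
 \omega_j=\eta_j(\mu_i\phi_j-\psi_j)-\mu_iz_i\phi_j
 =y_j\dot N_i+\mu_i\big(\eta_j\dot r_i/T_i-z_i\phi_j\big).
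\]
The last bracket has the same value for $j=i-1$ and $j=i$, because
$\eta_i-\eta_{i-1}=T_iz_i$ and $\phi_i-\phi_{i-1}=\dot r_i$.
Therefore
\[
 \omega_K-\omega_0=\sum_{i=1}^K(y_i-y_{i-1})\dot N_i.
\]
On the other hand, $\xi_0=\xi_K=1$, $x_0=0$ and $x_K=P$, so
\[
 \omega_K-\omega_0=\phi_K-\phi_0-y_K\dot P=\dot C_U-y_K\dot P.
\]
Comparing the two expressions proves the proposition.
\end{proof}

Schur-convexity is thus a question about the convexity of the
sequence $y_0,\ldots,y_K$. From~\eqref{eq:opt} and~\eqref{eq:steps},
\begin{align}
 g_i&=u_i\big[(e^{r_i}-1)\eta_{i-1}-T_iz_i\big], \label{eq:first}\\
 g_i-g_{i+1}&=u_i\big[e^{r_i}\eta_{i-1}-2\eta_i
 +e^{-r_{i+1}}\eta_{i+1}\big]. \label{eq:second}
\end{align}

\begin{corollary}
If $T(r)\leq e^r-1$ for all $r>0$, then every $g_i$ is positive, and
$C_U$ is monotone. \label{cor:positive}
\end{corollary}

\begin{proof}
By~\eqref{eq:z} we have $z_i<\eta_{i-1}$. So the bracket
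in~\eqref{eq:first} exceeds $(e^{r_i}-1-T_i)\eta_{i-1}\geq0$.
\end{proof}

\begin{theorem}
For $K=2$, the fair capacity of every utility is Schur-convex.
\label{thm:two}
\end{theorem}

\begin{proof}
As $z_1\leq0\leq z_2$, both $\eta_0$ and $\eta_2$ are at least
$\eta_1$. By~\eqref{eq:second} and $r_1\geq r_2$, we get
$g_1-g_2\geq u_1\eta_1(e^{r_1}-2+e^{-r_2})>0$.
\end{proof}

For more users we need a closer look at~\eqref{eq:second}. For
$a\geq b>0$, define
\begin{equation}
\begin{gathered}
 \rho=U'(a)/U'(b),\qquad L=1+(1-\rho)T(b),\qquad M=1+T(b)+T(a)L,\\
 A(a,b)=e^a-2-2T(a)+e^{-b}M,\\
 B(a,b)=e^aT(a)L+(e^a-2)\rho T(b).
\end{gathered}
\label{eq:AB}
\end{equation}
Note that $\rho\leq1\leq L$, and that
\begin{equation}
 A(a,a)=(1-e^{-a})\big(e^a-1-2T(a)\big).
 \label{eq:diagonal}
\end{equation}

\begin{lemma}
\mbox{}
\begin{enumerate}
\item For $1\leq i<K$, let $a=r_i$, $b=r_{i+1}$, $z=z_i$ and
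$s=\xi_{i-1}/\mu_i>0$. Then
\begin{align}
 (g_i-g_{i+1})/u_i&=A(a,b)\,z+(e^a-2+e^{-b}L)\,s
 \label{eq:form1}\\
 &=\big(A(a,b)\,\eta_{i+1}+B(a,b)\,s\big)/M. \label{eq:form2}
\end{align}
\item If $e^{-r}(1+T(r))$ is nonincreasing, then
$A(a,b)\geq A(a,a)$ for all $a\geq b>0$.
\end{enumerate}
\label{lemma:local}
\end{lemma}

\begin{proof}
(1) Lemma~\ref{lemma:walk} gives $\xi_i/\mu_i=s+T(a)z$, and hence
$z_{i+1}=z+(1-\rho)(s+T(a)z)$. Therefore
\[
 \eta_{i-1}=s+z,\qquad \eta_i=s+(1+T(a))z,\qquad
 \eta_{i+1}=Ls+Mz.
\]
Substitution in~\eqref{eq:second} gives~\eqref{eq:form1}. To
obtain~\eqref{eq:form2}, put $z=(\eta_{i+1}-Ls)/M$ and use
$M-L=T(a)L+\rho T(b)$.

(2) We have
$e^{-b}M\geq e^{-b}(1+T(b))+e^{-b}T(a)\geq e^{-a}(1+2T(a))$.
\end{proof}

\section{$\alpha$-Fair Capacity}
\label{sec:alpha}

\subsection{The Threshold for Schur-convexity}

The following estimate gives the positive results of this section.

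\begin{lemma}
Under $\alpha$-fairness with $\alpha\geq1$, every $g_i$ is positive,
and for $1\leq i<K$,
\[
 g_{i+1}-g_i\leq(2-\alpha)(1-e^{-r_i})\,u_i\,(\eta_i-\eta_{i-1})^+.
\]
\label{lemma:estimate}
\end{lemma}

\begin{proof}
Positivity follows from Corollary~\ref{cor:positive}, since
$r/\alpha\leq e^r-1$. We use the notation of
Lemma~\ref{lemma:local}.

Suppose that $z\leq0$. The right side of the claimed inequality is
then zero. We have $\eta_{i-1}=\eta_i-az/\alpha$, and
$z_{i+1}\geq z$ gives $\eta_{i+1}\geq\eta_i+bz/\alpha$.
By~\eqref{eq:second},
\[
 (g_i-g_{i+1})/u_i\geq(e^a-2+e^{-b})\eta_i
 -\frac{z}{\alpha}(ae^a-be^{-b})>0.
\]

Suppose that $z>0$. The coefficient of $s$ in~\eqref{eq:form1} is
positive, and $e^{-r}(1+r/\alpha)$ is nonincreasing. Hence
\[
 (g_i-g_{i+1})/u_i\geq A(a,a)z\geq(1-e^{-a})(\alpha-2)T(a)z,
\]
where the last step uses~\eqref{eq:diagonal} and
$e^a-1\geq a=\alpha T(a)$. Finally,
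$T(a)z=\eta_i-\eta_{i-1}$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}
Fix any $K\geq3$ and $0<\alpha<\infty$. The $\alpha$-fair capacity of
the $K$-user Gaussian BC is Schur-convex if and only if
$\alpha\geq2$. \label{thm:threshold}
\end{theorem}

\begin{proof}
For $\alpha\geq2$, Lemma~\ref{lemma:estimate} gives
$g_1\geq\ldots\geq g_K$, and Lemma~\ref{lemma:Schur} applies.

Let $\alpha<2$ and $n=K-2$. For $a>0$ and $0<t<1$,
Lemma~\ref{lemma:opt} provides a channel whose fair allocation is
\[
 \vec{r}=(a/t,\ldots,a/t,\,a,\,a).
\]
In this channel $N_n<N_{K-1}=N_K$. Take $i=K-1$ in
Lemma~\ref{lemma:local}, so that $s=a^\alpha\xi_n$.
By~\eqref{eq:jump}, we have $z_1=\ldots=z_n$ and $z_{K-1}=z_K=z$.
Summing the increments of $\xi$ over each of the two groups gives
\[
 1-\xi_n=-\frac{n}{\alpha}(a/t)^{1-\alpha}z_n
 =\frac{2}{\alpha}a^{1-\alpha}z.
\]
Thus $z_n=-(2/n)t^{1-\alpha}z$. Equation~\eqref{eq:jump} at index $n$
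reads $z-z_n=s(t^{-\alpha}-1)$. It follows that $z>0$ and
\[
 s+z=\frac{1+2t/n}{1-t^\alpha}\,z.
\]
Since $b=a$, we have $L=1$, and~\eqref{eq:form1} becomes
\begin{equation}
 g_{K-1}-g_K=u_{K-1}\,z\,(1-e^{-a})
 \Big[(e^a-1)\frac{1+2t/n}{1-t^\alpha}-\frac{2a}{\alpha}\Big].
 \label{eq:counter}
\end{equation}
As $2/\alpha>1$, we can fix $t$ so that
$(1+2t/n)/(1-t^\alpha)<2/\alpha$. The bracket is then negative for
all small $a$, and Lemma~\ref{lemma:Schur} shows that $C_\alpha$ is
not Schur-convex.
\end{proof}

Together with Theorem~\ref{thm:two}, this settles the conjecture
of~\cite{SS06}.

\begin{corollary}
For $K\geq2$, the proportional fair capacity is Schur-convex if and
only if $K=2$.
\end{corollary}

\paragraph{Example 1} Let $\vec{N}=(1,9217,9217)$ and $P=31743$. The
powers $1023$, $10240$ and $20480$ give the rates
$(10\log2,\log2,\log2)$. They satisfy~\eqref{eq:opt} with $\alpha=1$,
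so this is the proportional fair allocation. Spread the noise vector
to $(1,9217-\epsilon,9217+\epsilon)$. In the proof above we have
$a=\log2$, $t=1/10$, $u_2=1/(20480a)$ and $z=3a/(1+6a)$.
By~\eqref{eq:counter}, the right derivative of the sum rate at
$\epsilon=0$ is
\[
 \frac{4-6\log2}{40960\,(1+6\log2)}.
\]
It is negative because $\log2>2/3$.

\subsection{The Size of the Failure}

We next ask how much power the more dispersed channel needs in order
to catch up. For $1\leq\alpha<2$, let
\[
 \kappa:=\frac{2-\alpha}{e},\qquad
 c_\alpha:=(1+\kappa)\Big(1+\frac1\kappa\Big)^{\kappa}.
\]
The constant $c_\alpha$ is decreasing in $\alpha$ and tends to 1 as
$\alpha\to2$. Its largest value is $c_1<2.22$, which is less than
3.5~dB. The key step is to bound all violations of Schur's criterion
together by the marginal value of power.

\begin{lemma}
For $1\leq\alpha<2$ and every sorted $\vec{N}$,
\[
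 \sum_{k=1}^{K-1}(N_1+\cdots+N_k)(g_{k+1}-g_k)^+
 \leq\kappa P\,\frac{\partial C_\alpha}{\partial P}.
\]
\label{lemma:total}
\end{lemma}

\begin{proof}
Fix $j\in\{1,\ldots,K\}$, and let $m$ be the first index with
$m\geq j$ and $z_m\geq0$. Among $k\geq j$, the increment
$\eta_k-\eta_{k-1}$ is negative for $k<m$ and nonnegative for
$k\geq m$. The sequence $y_k$ is decreasing, because every $g_k$ is
positive. Using $1-1/q\leq\log q\leq q/e$ for $q>0$, we get
\begin{align*}
 \sum_{k=j}^K u_k(\eta_k-\eta_{k-1})^+
 &=\sum_{k=m}^K y_k\Big(1-\frac{\eta_{k-1}}{\eta_k}\Big)
 \leq y_{m-1}\log\frac{\eta_K}{\eta_{m-1}}\\
 &\leq\frac{u_{m-1}\eta_K}{e}\leq\frac{u_{j-1}\eta_K}{e}.
\end{align*}
Since $r_k\leq r_j$ for $k\geq j$, Lemma~\ref{lemma:estimate} now
gives
\[
 \sum_{k=j}^{K-1}(g_{k+1}-g_k)^+
 \leq\kappa(1-e^{-r_j})u_{j-1}\eta_K
 =\kappa(u_{j-1}-u_j)\eta_K.
\]
Multiply by $N_j$ and sum over $j$. By~\eqref{eq:budget}, the right
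side sums to $\kappa Py_K$, and $y_K=\partial C_\alpha/\partial P$ by
Proposition~\ref{prop:gradient}.
\end{proof}

\begin{theorem}
Let $1\leq\alpha<2$. For every $K$, every $P$ and all
$\vec{N}\preceq\vec{N}'$,
\[
 C_\alpha(\vec{N},P)\leq C_\alpha(\vec{N}',c_\alpha P).
\]
\label{thm:gap}
\end{theorem}

\begin{proof}
Sort both vectors. For $0\leq\theta<1$, let
\[
 \vec{N}(\theta)=(1-\theta)\vec{N}+\theta\vec{N}',\qquad
 P(\theta)=(1-\theta)^{-\kappa}P.
\]
By~\eqref{eq:Abel}, with all derivatives taken at
$(\vec{N}(\theta),P(\theta))$,
\[
 \frac{d}{d\theta}C_\alpha(\vec{N}(\theta),P(\theta))
 =\frac{\kappa P(\theta)}{1-\theta}\,
 \frac{\partial C_\alpha}{\partial P}
 -\sum_{k=1}^{K-1}D_k(g_{k+1}-g_k).
\]
This is nonnegative by Lemma~\ref{lemma:total}, because
\[
 0\leq D_k\leq N_1+\cdots+N_k
 \leq\frac{N_1(\theta)+\cdots+N_k(\theta)}{1-\theta}.
\]
For $\theta>0$ we also have $\vec{N}'\leq\vec{N}(\theta)/\theta$
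componentwise. By scaling and monotonicity,
\[
 C_\alpha(\vec{N},P)\leq C_\alpha(\vec{N}(\theta),P(\theta))
 =C_\alpha\Big(\frac{\vec{N}(\theta)}{\theta},
 \frac{P(\theta)}{\theta}\Big)
 \leq C_\alpha\Big(\vec{N}',\frac{P(\theta)}{\theta}\Big).
\]
The choice $\theta=1/(1+\kappa)$ makes $P(\theta)/\theta=c_\alpha P$.
\end{proof}

Below proportional fairness there is no such bound, even if an
additive loss of rate is also allowed.

\begin{theorem}
Let $0<\alpha<1$ and $K\geq3$. For any positive $P$, $c$ and $G$,
there are noise vectors $\vec{N}\preceq\vec{N}'$ such that
\[
 C_\alpha(\vec{N}',cP)<C_\alpha(\vec{N},P)-G.
\]
\label{thm:unbounded}
\end{theorem}

\begin{proof}
For $0<\epsilon<1<H$, take
\[
 \vec{N}=(\epsilon,H,\ldots,H)\ \preceq\
 \vec{N}'=(\epsilon,1,H,\ldots,H,2H-1),
\]
where $H$ occurs $K-3$ times in $\vec{N}'$. Let $H\to\infty$. The
rates of the users with noise at least $H$ tend to zero. The other
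rates tend to the fair allocation of the channel without those users.
Indeed, the utility $r^{1-\alpha}/(1-\alpha)$ is continuous at zero,
so every limit point is feasible and optimal for the smaller channel,
whose optimum is unique. Thus
\[
 C_\alpha(\vec{N},P)\to\log(1+P/\epsilon),\qquad
 C_\alpha(\vec{N}',cP)\to C_\alpha((\epsilon,1),cP).
\]
In the two-user channel, \eqref{eq:rates} and~\eqref{eq:opt} give
\[
 C_\alpha((\epsilon,1),cP)=\log\frac{1+cP}{\epsilon}+\log q,
 \qquad q:=\frac{\epsilon+x_1}{1+x_1}=\Big(\frac{r_2}{r_1}\Big)^\alpha.
\]
We claim that $q\to0$ as $\epsilon\to0$. Otherwise $q\geq\delta>0$
along a sequence. Then $r_1\geq\log(\delta/\epsilon)\to\infty$ while
$r_2\leq\log(1+cP)$, which forces $q\to0$, a contradiction.

The first of the two limits exceeds the second by at least
$\log(P/(1+cP))-\log q$, which tends to infinity. It remains to
choose $\epsilon$ small and then $H$ large.
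\end{proof}

\begin{corollary}
Fix any $K\geq2$ and $0<\alpha<\infty$. Then $C_\alpha$ is monotone
if and only if $\alpha\geq1$. \label{cor:monotone}
\end{corollary}

\begin{proof}
For $\alpha\geq1$, use Corollary~\ref{cor:positive}. For $\alpha<1$,
repeat the last proof with $c=1$ and
$\vec{N}'=(\epsilon,1,H,\ldots,H)$, which is componentwise at most
$\vec{N}$.
\end{proof}

\section{General Utilities}
\label{sec:general}

For an arbitrary utility, both properties are decided by explicit
inequalities that involve neither the channel nor the number of
users. The functions $A$ and $B$ below are those in~\eqref{eq:AB}.

\begin{theorem}
Let $U$ be a utility, as defined in Section~\ref{sec:definitions}.
\begin{enumerate}
\item $C_U$ is monotone for every $K$ if and only if
$T(r)\leq e^r-1$ for all $r>0$.
\item $C_U$ is Schur-convex for every $K$ if and only if
$A(a,b)\geq0$ and $B(a,b)\geq0$ for all $a\geq b>0$.
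\end{enumerate}
\label{thm:general}
\end{theorem}

The proof is in the appendix. The first condition says that
$(1-e^{-r})U'(r)$ is nonincreasing. Equivalently, $U$ is concave as a
function of $\log(e^r-1)$, that is, of the SINR in decibels. This is
the familiar assumption that makes utility maximization convex in
power control~\cite{CHLT08}. Under two regularity assumptions, the
second condition differs from the first by a factor of two.

\begin{corollary}
Let $U$ be a utility such that $U'$ is convex and $e^{-r}(1+T(r))$ is
nonincreasing. Then $C_U$ is Schur-convex for every $K$ if and only
if
\[
 T(r)\leq\frac{e^r-1}{2}\qquad\text{for all } r>0.
\]
\end{corollary}

\begin{proof}
As $|U''|$ is nonincreasing, $\rho T(b)=U'(a)/|U''(b)|\leq T(a)$ for
$a\geq b$. Hence $B(a,b)\geq(e^a-1)T(a)>0$. By
Lemma~\ref{lemma:local}, $A(a,b)\geq A(a,a)$. The claim follows from
Theorem~\ref{thm:general} and~\eqref{eq:diagonal}.
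\end{proof}

\paragraph{Example 2} Fairness can be applied to the SINR
$\gamma=e^r-1$ instead of the rate. Let
$U=\gamma^{1-\sigma}/(1-\sigma)$ with $\sigma>1$. Then
$U'(r)=\gamma^{-\sigma}+\gamma^{1-\sigma}$, which is convex in $r$
because $\log\gamma$ is concave. Also
\[
 T(r)=\frac{\gamma}{\sigma+(\sigma-1)\gamma},\qquad
 e^{-r}(1+T(r))=\frac{\sigma}{\sigma+(\sigma-1)\gamma}.
\]
The corollary applies, and the fair capacity is Schur-convex for
every $K$ if and only if $\sigma\geq2$. The threshold is again at the
harmonic mean.

\section{Conclusion}

In a scalar Gaussian BC with three or more users, spreading the noise
powers never lowers the $\alpha$-fair sum rate when $\alpha\geq2$,
and it can do so for every $0<\alpha<2$. The loss is worth less than
3.5~dB of power when $1\leq\alpha<2$, and is unbounded when
$0<\alpha<1$. Both thresholds are exact. The constant $c_\alpha$ is
only an upper bound, and we have not determined the smallest factor
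that can replace it.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lemma:opt}]
(1) The objective is strictly concave and increasing, and the region
is compact and convex and contains positive vectors. Since
$U'(0+)=\infty$, all optimal rates are positive. The optimum is
therefore characterized by
\begin{equation}
 F(\vec{N},\vec{r})=P,\qquad
 U'(r_i)=\lambda\frac{\partial F}{\partial r_i}
 =\lambda\sum_{j=1}^i(N_j-N_{j-1})e^{r_j+\cdots+r_K}
 \label{eq:KKT}
\end{equation}
for all $i$, with some $\lambda>0$. Put
$u_i=\lambda e^{r_{i+1}+\cdots+r_K}$. Then~\eqref{eq:opt} follows
from~\eqref{eq:rates}. It implies
$N_i(u_{i-1}-u_i)=u_ix_i-u_{i-1}x_{i-1}$, and summing over $i$
gives~\eqref{eq:budget}.

(2) With $\mu_0=0$, the equations for $U'(r_i)$ in~\eqref{eq:KKT} are
equivalent to
\begin{equation}
 \mu_i-\mu_{i-1}=u_{i-1}(N_i-N_{i-1}),\qquad i=1,\ldots,K.
 \label{eq:inverse}
\end{equation}
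As $U'$ is strictly decreasing, this gives the order of the rates and
the case of equality. Conversely, let $\vec{r}$ be positive and
nonincreasing. Take $\lambda=1$, define $\vec{N}$
by~\eqref{eq:inverse}, and let $P=F(\vec{N},\vec{r})$. Then $\vec{N}$
is positive and sorted, $P>0$, and~\eqref{eq:KKT} holds.

(3) The Jacobian of~\eqref{eq:KKT} with respect to
$(\vec{r},\lambda)$ is the matrix
$\mathrm{diag}(U''(r_i))-\lambda\nabla_{\vec{r}}^2F$, bordered by the
nonzero vector $\nabla_{\vec{r}}F$. For sorted $\vec{N}$ this matrix
is negative definite, so the Jacobian is nonsingular. By the implicit
function theorem, \eqref{eq:KKT} has a continuously differentiable
solution in a full neighborhood of $(\vec{N},P)$. At the points of
the neighborhood where the noise vector is sorted, this solution is
the optimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sufficiency in part~1 is Corollary~\ref{cor:positive}. In part~2 it
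follows from~\eqref{eq:form2} and Lemma~\ref{lemma:Schur}, since
$\eta_{i+1}$, $s$ and $M$ are positive.

For necessity, Lemma~\ref{lemma:opt} allows us to specify a channel
by its fair allocation. Fix $a>0$. Consider an allocation that begins
with $n$ rates equal to $h>a$, followed by the rate $a$, where
$n\geq1/(U'(h)T(h))$. By~\eqref{eq:jump}, $z_1=\ldots=z_n$. From
\eqref{eq:steps} and $0<\xi_j\leq1$, we get
\[
 |z_n|\leq\frac{1}{nU'(h)T(h)}\leq1,\qquad
 |z_{n+1}|\leq\frac{1}{U'(a)T(a)}.
\]
By~\eqref{eq:jump} again, $\xi_n(1/U'(h)-1/U'(a))$ stays bounded as
$h\to\infty$. Since $U'(h)\to0$, it follows that $\xi_n\to0$. So for
$i=n+1$, the quantity $s=\xi_{i-1}/\mu_i$ tends to zero.

Suppose that $T(a)>e^a-1$. Take the allocation $(h,\ldots,h,a)$, so
that $K=n+1$. Then $z_K=(1-\xi_n)/(U'(a)T(a))$ tends to a positive
limit. By~\eqref{eq:first},
\[
 g_K/u_K=(e^a-1)s+(e^a-1-T(a))z_K,
\]
which is negative for large $h$. A small increase in $N_K$ then
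raises $C_U$. This proves part~1.

Suppose that $A(a,b)<0$. Take the allocation $(h,\ldots,h,a,b)$ and
$i=n+1=K-1$. Then $\eta_{i+1}=z_K+1/U'(b)\geq1/U'(b)$, while $s\to0$.
By~\eqref{eq:form2}, $g_i<g_{i+1}$ for large $h$. Since $h>a$, we
have $N_{i-1}<N_i$, and $C_U$ is not Schur-convex by
Lemma~\ref{lemma:Schur}.

Finally, suppose that $B(a,b)<0$. Take the allocation
$(a,b,\ell,\ldots,\ell)$, with $n$ copies of a rate $\ell<b$, and let
$i=1$. Now $s=1/U'(a)$ is fixed. Since $z_3=\ldots=z_K$,
\[
 0<\eta_2=z_3+\frac{\xi_2}{U'(\ell)}
 \leq\frac{1}{nU'(\ell)T(\ell)}+\frac{1}{U'(\ell)}.
\]
The right side can be made arbitrarily small by choosing $\ell$ small
and then $n$ large. Then $g_1<g_2$ by~\eqref{eq:form2}. Since
$b>\ell$, we have $N_2<N_3$, and Lemma~\ref{lemma:Schur} applies once
more.
\end{proof}

\end{document}
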